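\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\title{Over-smoothing beyond the Spectral Gap:\\ Sharp Energy Decay in Attention Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Known decay rates for over-smoothing depend on the spectral gap or on a joint spectral radius, and they degenerate on large or poorly connected graphs. We prove a rate that does not degenerate. In a graph attention network with Lipschitz scores and nonexpansive node updates, the Dirichlet energy at layer $k$ is at most $C/k$ times the variance of the input, and at most $C$ times the initial Dirichlet energy. The constant depends only on the strength of the attention, which may be arbitrarily large, and on a lower bound for the distance of the Laplacian spectrum from $2$. It is independent of the spectral gap, the number of nodes and the width. If a gap is available, both bounds improve by the exponential factor of the linear random walk. The resulting estimate is optimal up to a constant for the derivative energy of every order $m\ge1$, and it has an analogue for continuous attention diffusion. We also show that it fails for scores that are only bounded.
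\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) such as GCN \citep{kipf} and GAT \citep{gat} alternate an average over neighbors with a learned transformation at each node. Repeated averaging makes the node features alike. This effect, called \textit{over-smoothing}, is most often measured by the Dirichlet energy \citep{rusch}.

One line of work treats the layers as a diffusion. \citet{guanshi} introduce derivative energies $\cE_m$ of all orders, among which $\cE_0$ is the variance and $\cE_1$ is the Dirichlet energy. Their main decay result (Theorem 4.1 there) states that a reversible random walk $P$ and the associated heat flow $f_t$ satisfy
\begin{equation}\label{eq:source}
\cE_1(P^kf)\le\big(1-(2-\lambda_N)\lambda_1\big)^k\cE_1(f),\qquad \cE_1(f_t)\le e^{-2\lambda_1t}\cE_1(f_0),
\end{equation}
where $\lambda_1$ and $\lambda_N$ are the extreme nonzero eigenvalues of the Laplacian. For graph convolutions with ReLU, the factor $\max\{|1-\lambda_1|,|1-\lambda_N|\}^{2k}$ goes back to \citet{oono}; see \citet{cai} for the Dirichlet energy. These arguments rely on having the same aggregation operator in every layer.

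Attention operators change with the layer and the features, and in general they are not reversible. The closest result for them is that of \citet{wu}. For continuous scores, and under conditions on the activation and on the entrywise absolute values of the weights, they prove exponential convergence at a rate governed by a joint spectral radius. \citet{zhang} give a criterion in terms of products of operator norms, and \citet{hou} prove consensus for dense attention flows. The rates in all these results depend on the graph. On a cycle with $n$ nodes and self-loops, even \eqref{eq:source} gives no substantial decay before depth of order $n^2$.

For a fixed linear walk, the spectral theorem removes this defect: $\cE_1(P^kf)$ is at most $\cE_0(f)/((2-\lambda_N)k)$, however small the gap. This raises a question. \textit{Can attention postpone over-smoothing on a large graph, or does the Dirichlet energy collapse at a depth that is independent of the gap?} The linear argument does not settle it, because an attention layer can increase the Dirichlet energy.

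We show that the energy collapses, at the same worst-case rate as for the linear walk. For Lipschitz attention of any fixed strength we prove
\[
\cE_1(X^k)\le C\min\{\cE_1(X^0),\ \cE_0(X^0)/k\}
\]
at every layer, with $C$ independent of the gap and of the size of the graph (Theorem~\ref{thm:main}). To our knowledge no bound of this kind was known for attention networks. We then restore the exponential factor, which extends both estimates in \eqref{eq:source}, up to such a constant, to nonlinear and non-reversible attention dynamics (Theorems~\ref{thm:gap} and~\ref{thm:flow}). Finally, we prove matching lower bounds for every $\cE_m$ with $m\ge1$ (Theorem~\ref{thm:sharp}).

\section{Preliminaries and Notation}

We work in the weighted graph setting of \citet{guanshi}. Let $G=(V,E,\omega,\mu)$ be a finite connected graph on $V=\{1,\dots,n\}$, $n\ge2$. The edge weights $\omega_{ij}>0$ are symmetric, and the node weights satisfy $\mu_i\ge\sum_{j\in\mathcal N_i}\omega_{ij}$, where $\mathcal N_i$ is the set of neighbors of $i$. For $f:V\to\R^d$ put
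\[
\Delta_\mu f(i)=\sum_{j\in\mathcal N_i}\frac{\omega_{ij}}{\mu_i}(f_j-f_i),\qquad L=-\Delta_\mu,\qquad P=I-L .
\]
The matrix $P$ is stochastic and reversible with respect to $\mu$. The distinct eigenvalues of $L$ are $0=\lambda_0<\lambda_1<\dots<\lambda_N\le2$.

We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The $\mu$-mean of $f$ is $\bar f$, and $\diam f=\max_{i,j}|f_i-f_j|$. The derivative energies are
\[
\cE_0(f)=\|f-\bar f\|^2,\qquad \cE_m(f)=\langle f,L^mf\rangle\quad(m\ge1).
\]
In particular $\cE_1(f)=\frac12\sum_i\sum_{j\in\mathcal N_i}\omega_{ij}|f_i-f_j|^2$. We omit the factor $1/n$ used by Guan and Shi, which cancels from all our statements. A common rescaling of $\omega$ and $\mu$ cancels as well.

\begin{definition}[\textbf{Attention network}]\label{def:net}
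An attention network on $G$ is a sequence $X^l:V\to\R^d$, $l\ge0$, with
\[
X^{l+1}=\phi_l(Q_lX^l),\qquad Q_l(i,j)=\frac{P(i,j)\exp(e^l_{ij})}{\sum_{j'}P(i,j')\exp(e^l_{ij'})},
\]
where each $\phi_l:\R^d\to\R^d$ is $1$-Lipschitz and is applied at every node. The network has \textbf{gain} at most $\kappa$ if there is $A\ge0$ with $A\diam X^0\le\kappa$ and
\begin{equation}\label{eq:lip}
|e^l_{ij}-e^l_{ij'}|\le A\,|X^l_j-X^l_{j'}|\qquad\text{for all $l$, whenever }P(i,j),P(i,j')>0 .
\end{equation}
\end{definition}

The scores are otherwise arbitrary. In particular we do not assume that they are symmetric or that $Q_l$ is reversible. A network of finite depth can be continued with zero scores and $\phi_l=\mathrm{id}$.

If $\omega_{ij}=1$ and $\mu_i=D_i+1$, where $D_i$ is the degree, then $Q_l$ is the usual softmax over a node and its neighbors. The map $\phi_l$ may consist of a weight matrix of spectral norm at most $1$, a bias and any $1$-Lipschitz activation. The GAT score $\mathrm{LeakyReLU}(a_l\cdot W_lX^l_i+a_l'\cdot W_lX^l_j)$ satisfies \eqref{eq:lip} with $A=\sup_l|W_l^\top a'_l|$. The dot-product score $X^l_i\cdot M_lX^l_j$ satisfies it with $A=\sup_{l,i}|M_l^\top X^l_i|$.

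In discrete time we fix $\eta\in(0,\frac12]$ and assume
\begin{equation}\label{eq:eta}
\lambda_N\le2-\eta .
\end{equation}
An assumption of this kind is needed already for $P^k$, since an eigenfunction with eigenvalue near $2$ decays very slowly. For the usual softmax on graphs of maximal degree $D$ we have $P(i,i)\ge1/(D+1)$, so \eqref{eq:eta} holds with $\eta=1/(D+1)$. Residual and continuous networks will need no such assumption. All proofs are given in the Appendix.

\section{Theoretical analysis of an intermediate measure}

The energies $\cE_0$ and $\cE_1$ are equivalent on each graph, but the equivalence loses a factor $\lambda_1$. To avoid this loss we use a family of measures that interpolates between them.

\begin{definition}[\textbf{Resolvent energy}]
For $s\ge0$ let $R_s=(I+sL)^{-1}$ and $\cF_s(f)=\langle f,LR_sf\rangle$.
\end{definition}

Thus $\cF_s$ gives the frequency $\lambda$ the weight $\lambda/(1+s\lambda)$. We have $\cF_0=\cE_1$, and as $s$ grows $\cF_s$ decreases while $s\cF_s$ increases. This is the Yosida approximation of the Dirichlet form \citep{fot}, or equivalently a quadratic $K$-functional \citep{bl}. The following facts are standard in substance.

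\begin{theorem}\label{thm:res}
Let $f:V\to\R^d$.
\begin{enumerate}
\item[(a)] For $s>0$ we have $\cF_s(f)=\min_{u}\{\cE_1(u)+\|f-u\|^2/s\}$, and the minimum is attained at $u=R_sf$. In particular $\cF_s(f)\le\min\{\cE_1(f),\cE_0(f)/s\}$.
\item[(b)] If $\phi$ is $1$-Lipschitz, then $\cE_0(\phi(f))\le\cE_0(f)$ and $\cF_s(\phi(f))\le\cF_s(f)$ for all $s\ge0$.
\item[(c)] Under \eqref{eq:eta}, $\cF_s(Pf)\le\cF_{s+\eta}(f)$ for all $s\ge0$, and $\cE_1(Pf)\le\cE_1(f)-\eta\|Lf\|^2$.
\end{enumerate}
\end{theorem}

For a network of gain $0$ we have $Q_l=P$, and (b) and (c) give at once
\begin{equation}\label{eq:free}
\cE_1(X^k)\le\cF_{\eta k}(X^0).
\end{equation}
Our main result is that, up to a constant, this inequality survives attention of any gain.

\section{Theoretical analysis of over-smoothing}

\subsection{Decay without a spectral gap}

\begin{theorem}\label{thm:main}
For every $\kappa\ge0$ and $\eta\in(0,\frac12]$ there is $C=C(\kappa,\eta)$ with the following property. On every weighted graph satisfying \eqref{eq:eta}, every attention network of gain at most $\kappa$ satisfies
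\[
\cE_1(X^k)\le C\,\cF_k(X^0)\le C\min\Big\{\cE_1(X^0),\ \frac{\cE_0(X^0)}{k}\Big\}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

So the Dirichlet energy is at most $\varepsilon\,\cE_0(X^0)$ at every layer beyond $C/\varepsilon$, whatever the size of the graph and however narrow its bottlenecks. Nothing similar holds for $\cE_0$, which may stay almost constant for a number of layers of order $1/\lambda_1$. When one asks for bounds that are uniform over graphs, these two measures therefore behave differently.

We describe the idea of the proof. An attention layer is a fixed layer with the source term $(Q_l-P)X^l$, which is quadratic in the local oscillation of $X^l$. We split the layers into dyadic blocks and bound the energy in terms of a weighted square sum of the sources over the blocks. A second monotonicity formula controls the part of this sum that comes from small feature differences, with a small constant. Large differences cannot be absorbed in this way. For them we deform $P$ continuously into $Q_l$, and show that the network is uniformly close to a trajectory whose sources have a controlled square sum.

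\subsection{Decay with a spectral gap}

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:main}, let $\rho\in[\eta,1)$ satisfy $\max\{|1-\lambda_1|,|1-\lambda_N|\}\le\rho$. There is $C=C(\kappa,\eta)$ such that for all $k\ge1$ and $m\ge1$,
\begin{align}
\cE_0(X^k)&\le C\rho^{2k}\,\cE_0(X^0),\label{eq:gap0}\\
\cE_m(X^k)&\le2^{m-1}C\rho^{2k}\min\Big\{\cE_1(X^0),\ \Big(1-\rho+\frac1k\Big)\cE_0(X^0)\Big\}.\label{eq:gapm}
\end{align}
\end{theorem}

Every nonzero eigenvalue satisfies $(1-\lambda)^2=1-\lambda(2-\lambda)\le1-(2-\lambda_N)\lambda_1$. Hence, apart from the floor $\rho\ge\eta$, the exponential factor in \eqref{eq:gapm} is at least as good as the one in \eqref{eq:source}. The floor can be lowered by decreasing $\eta$, at the expense of $C$.

The last result of this section covers residual layers and attention diffusion of the type introduced by \citet{grand}.

\begin{theorem}\label{thm:flow}
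For every $\kappa\ge0$ there is $C=C(\kappa)$ such that the following hold on every weighted graph, without assumption \eqref{eq:eta}.
\begin{enumerate}
\item[(a)] Replace the update in Definition~\ref{def:net} by $X^{l+1}=\phi_l((1-h)X^l+hQ_lX^l)$, where $0<h\le\frac34$. If the gain is at most $\kappa$, then $\cE_1(X^k)\le C\min\{\cE_1(X^0),\cE_0(X^0)/(hk)\}$ for $k\ge1$.
\item[(b)] Let $\partial_tf_t=(Q_t-I)f_t$, where $Q_t$ has scores $\Psi(t,f_t(i),f_t(j))$ and $\Psi$ is locally Lipschitz. Let $\Omega$ be the convex hull of the values of $f_0$. Suppose that $\Psi(t,x,\cdot)$ is $A$-Lipschitz on $\Omega$ for all $t\ge0$ and $x\in\Omega$, and that $A\diam f_0\le\kappa$. Then for $t>0$,
\[
\cE_1(f_t)\le Ce^{-2\lambda_1t}\min\Big\{\cE_1(f_0),\ \Big(\lambda_1+\frac1t\Big)\cE_0(f_0)\Big\}.
\]
\end{enumerate}
\end{theorem}

\section{Verification of sharpness}

We test the bounds on examples that can be computed exactly. Each has scalar features and satisfies \eqref{eq:eta} with $\eta=\frac12$.

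\begin{theorem}\label{thm:sharp}
Let $k\ge1$. In each statement below $X^0$ is nonconstant.
\begin{enumerate}
\item[(a)] For every $\rho\in[\frac34,1)$ there are a graph with $\max\{|1-\lambda_1|,|1-\lambda_N|\}\le\rho$ and a network of gain $0$ such that for all $m\ge1$,
\[
\cE_m(X^k)\ge\frac{2^{-m}}{20}\rho^{2k}\max\Big\{\cE_1(X^0),\ \Big(1-\rho+\frac1k\Big)\cE_0(X^0)\Big\}.
\]
\item[(b)] For every $\kappa>0$ there is a network of gain at most $\kappa$, with all $\phi_l=\mathrm{id}$, such that $\cE_m(X^k)\ge c(\kappa)2^{-m}\cE_0(X^0)/k$ for all $m\ge1$, where $c(\kappa)>0$. There is also such a network with $\cE_1(X^1)>\cE_1(X^0)$.
\item[(c)] If \eqref{eq:lip} is dropped, there is a network on a tree of maximal degree $3$, with all $\phi_l=\mathrm{id}$ and all scores in $[0,\log9]$, such that $\cE_1(X^k)\ge(9/8)^k\cE_1(X^0)$.
\end{enumerate}
\end{theorem}

Part (a) shows that the dependence of \eqref{eq:gapm} on $k$ and $\rho\ge\frac34$ is optimal for each fixed $m$. Part (b) shows that the constant $1$ in \eqref{eq:source} cannot be kept. It also separates attention from linear diffusion. The linear walk satisfies $\cE_m(P^kf)\le(m/(\eta k))^m\cE_0(f)$, because $\lambda^m(1-\lambda)^{2k}\le\lambda^me^{-\eta\lambda k}$. With any positive gain, the worst-case rate is $1/k$ for all $m\ge1$. Part (c) shows that a positive lower bound on the attention coefficients, which is the property of attention used by \citet{wu}, cannot by itself yield Theorem~\ref{thm:main}.

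\section{Conclusion}

We have determined the worst-case decay of the derivative energies in attention networks of bounded gain. The spectral gap governs the convergence to a constant, whereas neighboring features become alike on average at rate $1/k$ regardless of the gap. Our proof does not compute $C(\kappa,\eta)$, and it treats a single attention head. The growth of the constant in $\kappa$ and the multi-head case are left open.

\appendix

\section{Proofs of theorems}

Except in the proof of Theorem~\ref{thm:sharp}, we normalize $\sum_i\mu_i=1$. Inequalities between functions on $V$ hold pointwise. For a stochastic matrix $R$ that is reversible with respect to $\mu$, and $f$ with values in a Hilbert space, we have
\begin{equation}\label{eq:pairs}
\sum_{i,j}\mu_iR(i,j)|f_i-f_j|^2=2\langle f,(I-R)f\rangle .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:res}}

(a) Expand in eigenfunctions of $L$. The minimum over $y$ of $\lambda y^2+(x-y)^2/s$ is $\lambda x^2/(1+s\lambda)$, attained at $y=x/(1+s\lambda)$. The two upper bounds follow by taking $u=f$ and $u=\bar f$.

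(b) The matrix $R_s=\frac1{1+s}\sum_{j\ge0}(\frac s{1+s})^jP^j$ is stochastic and reversible, and $s\cF_s(f)=\langle f,(I-R_s)f\rangle$. Apply \eqref{eq:pairs} with $R=R_s$, with $R=P$, and with $R(i,j)=\mu_j$. This writes $\cF_s$, $\cE_1$ and $\cE_0$ as nonnegative combinations of the numbers $|f_i-f_j|^2$, none of which is increased by $\phi$.

(c) For $0\le\lambda\le2-\eta$ we have $(1-\lambda)^2\le1-\eta\lambda\le(1+\eta\lambda)^{-1}$. Moreover $(1+s\lambda)(1+\eta\lambda)\ge1+(s+\eta)\lambda$. Both claims follow by expanding in eigenfunctions. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Normalization.}
If $X^0$ is constant, so is every $X^l$, and there is nothing to prove. Otherwise rescale the features so that $\diam X^0=1$ and $A\le\kappa$. Neither $Q_l$ nor $\phi_l$ increases the diameter, so $\diam X^l\le1$. Let $c_0=X^0_1$ and $c_{l+1}=\phi_l(c_l)$. Replacing $X^l$ by $X^l-c_l$ and $\phi_l$ by $\phi_l(\cdot+c_l)-c_{l+1}$, we obtain
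\begin{equation}\label{eq:normal}
\phi_l(0)=0,\qquad |X^l|\le1,\qquad\diam X^l\le1 .
\end{equation}

For a stochastic matrix $R$ define the local variance
\[
\cV_R(f)(i)=\big(R|f|^2-|Rf|^2\big)(i)=\min_{c\in\R^d}\sum_jR(i,j)|f_j-c|^2,
\]
and write $\cV=\cV_P$. Put
\[
B_l=Q_l-P,\qquad\beta_l(i)=\Big(\sum_{j:P(i,j)>0}\frac{B_l(i,j)^2}{P(i,j)}\Big)^{1/2}.
\]
Fix $l$ and $i$. The ratios $r_j=Q_l(i,j)/P(i,j)$ have mean $1$ and variance $\beta_l(i)^2$ under $P(i,\cdot)$. By \eqref{eq:lip}, $|\log r_j-\log r_{j'}|\le\kappa|X^l_j-X^l_{j'}|\le\kappa$. Hence $e^{-\kappa}\le r_j\le e^\kappa$ and $|r_j-r_{j'}|\le\kappa e^\kappa|X^l_j-X^l_{j'}|$. With $K=(1+\kappa^2)e^{2\kappa}$ we conclude that
\begin{equation}\label{eq:H}
Q_l\text{ is stochastic with the same support as }P,\qquad Q_l\ge P/K,\qquad\beta_l^2\le K\cV(X^l).
\end{equation}
From here on we use only the recursion $X^{l+1}=\phi_l(Q_lX^l)$ together with \eqref{eq:eta}, \eqref{eq:normal} and \eqref{eq:H}. The letters $C,c,C_1,C_2$ denote positive constants that depend only on $K$ and $\eta$.

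For $\tau\in[0,1]$ let $Q_l^\tau=P+\tau B_l$. Then $Q_l^\tau\ge P/K$. Since the rows of $B_l$ sum to zero, the Cauchy--Schwarz inequality gives the first of the bounds
\begin{equation}\label{eq:B}
|B_lf|\le\beta_l\cV(f)^{1/2},\qquad\cV(f)\le K\cV_{Q_l^\tau}(f),
\end{equation}
and the second follows from the formula for $\cV_R$ as a minimum. We will also use that, for probability vectors $p,q$ with the same support and real numbers $u_j$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\sum_jp_je^{u_j}\ge\sum_jq_ju_j-\sum_jq_j\log\frac{q_j}{p_j}\ge\sum_jq_ju_j-\sum_j\frac{(q_j-p_j)^2}{p_j}.
\end{equation}

\paragraph{Sources.}
Fix the depth $k$. The matrices $Q_l$ are always those of the given trajectory $X$. A \emph{source} is a sequence $g=(g_l)_{0\le l<k}$ of functions $V\to\R^d$. It defines a trajectory $Y=S(g)$ and a new source $T(g)$ by
\[
Y^0=X^0,\qquad Y^{l+1}=\phi_l(PY^l+g_l),\qquad T(g)_l=B_lY^l .
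\]
The source $g^\circ_l=B_lX^l$ satisfies
\begin{equation}\label{eq:true}
S(g^\circ)=X,\qquad T(g^\circ)=g^\circ,\qquad|g_l^\circ|\le K\cV(X^l).
\end{equation}
For a scalar or vector sequence $u=(u_l)$ and an integer interval $\cI=[a,b)$, define
\[
U_\cI u=\sum_{l=a}^{b-1}P^{b-1-l}|u_l|,\qquad\|u\|_*=\max_{1\le b\le k}\|U_{[0,b)}u\|_\infty .
\]
This is a norm, and $|u_l|\le\|u\|_*$. We write $\cV(Y)$ for the sequence $(\cV(Y^l))_l$. If two trajectories $Y,Z$ obey the recursion on $\cI$ with sources $g,g'$, then by induction
\begin{equation}\label{eq:stable}
|Y^b-Z^b|\le P^{b-a}|Y^a-Z^a|+U_\cI(g-g').
\end{equation}
Finally, for an integer $t\ge1$ and $r>0$ let
\[
\sigma_t(f)(i)=\sum_jP^t(i,j)|f_j-f_i|^2,\qquad\sigma_{t,r}(f)(i)=\sum_jP^t(i,j)\min\{|f_j-f_i|^2,r^2\}.
\]

We need five lemmas. The first uses the exponential transform familiar from equations with quadratic gradient growth \citep{kobylanski}.

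\begin{lemma}\label{lem:exp}
Let $\cI=[a,b)$, let $c_a$ lie in the convex hull of the values of $X^a$, and let $c_{l+1}=\phi_l(c_l)$. Then
\[
|X^b-c_b|^2+U_\cI\cV(X)\le C\,P^{b-a}|X^a-c_a|^2 .
\]
In particular $U_\cI g^\circ\le C\sigma_{b-a}(X^a)$ and $\|g^\circ\|_*+\|\beta^2\|_*\le C$.
\end{lemma}

\begin{proof}
Let $\gamma=K(K+1)$ and $u_l=\gamma|X^l-c_l|^2$. By \eqref{eq:B},
\[
Q_lu_l=\gamma|Q_lX^l-c_l|^2+\gamma\cV_{Q_l}(X^l)\ge u_{l+1}+(K+1)\cV(X^l).
\]
By \eqref{eq:jensen} and \eqref{eq:H}, $\log Pe^{u_l}\ge Q_lu_l-\beta_l^2\ge u_{l+1}+\cV(X^l)$. Since $u_{l+1}\ge0$, this gives $Pe^{u_l}\ge e^{u_{l+1}}+\cV(X^l)$. Iterating,
\[
e^{u_b}-1+U_\cI\cV(X)\le P^{b-a}(e^{u_a}-1)\le e^\gamma P^{b-a}|X^a-c_a|^2,
\]
where we used $|X^a-c_a|\le1$. This proves the first claim. For the others, take $c_a=X^a_i$, evaluate at $i$, and use \eqref{eq:true}, \eqref{eq:H} and $\sigma_t(X^a)\le1$.
\end{proof}

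For a sequence $R=(R_l)$ of stochastic matrices, the \emph{$R$-potential} of $u$ is the sequence defined by $w_0=0$ and $w_{l+1}=R_lw_l+|u_l|$. Let $\|u\|_R=\max_{l\le k}\|w_l\|_\infty$, so that $\|u\|_P=\|u\|_*$. The next lemma is a discrete form of the invariance of BMO under a change of measure \citep{kazamaki}.

\begin{lemma}\label{lem:change}
For all $\tau\in[0,1]$ and all $u$ we have $c\|u\|_*\le\|u\|_{Q^\tau}\le C\|u\|_*$.
\end{lemma}

\begin{proof}
Let $(R,R')$ be either $(P,Q^\tau)$ or $(Q^\tau,P)$. In both cases \eqref{eq:jensen} gives $\log R'_le^v\ge R_lv-K\beta_l^2$ for every real function $v$. Let $M=1+\|K\beta^2\|_R$ and suppose that $\|u\|_R\le1$. The $R$-potential $w$ of $|u|+K\beta^2$ takes values in $[0,M]$, and
\[
R'_le^{-w_l}\ge\exp(-R_lw_l-K\beta_l^2)=\exp(-w_{l+1}+|u_l|)\ge e^{-w_{l+1}}+e^{-M}|u_l| .
\]
Iterating from $w_0=0$ gives $\|u\|_{R'}\le e^M$. Thus $\|\cdot\|_{R'}\le e^M\|\cdot\|_R$.

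For $R=P$ we have $M\le C$ by Lemma~\ref{lem:exp}, which proves the upper bound. The upper bound gives $\|\beta^2\|_{Q^\tau}\le C$. So $M\le C$ also for $R=Q^\tau$, which proves the lower bound.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $F_\tau(g)=g-\tau T(g)$. For all $\tau\in[0,1]$ and all sources $g,g'$,
\[
\|T(g)-T(g')\|_*\le C_1\|F_\tau(g)-F_\tau(g')\|_* .
\]
\end{lemma}

\begin{proof}
Put $Z=S(g)-S(g')$, $u=F_\tau(g)-F_\tau(g')$ and $M=\|u\|_{Q^\tau}$. Then $Z^0=0$ and
\[
|Z^{l+1}|\le|PZ^l+g_l-g'_l|=|Q^\tau_lZ^l+u_l| .
\]
It follows that $|Z^l|\le M$. Since also $|u_l|\le M$, squaring gives
\[
|Z^{l+1}|^2\le Q_l^\tau|Z^l|^2-\cV_{Q_l^\tau}(Z^l)+3M|u_l| .
\]
Iterating and using \eqref{eq:B}, we get $\|\cV(Z)\|_{Q^\tau}\le3KM^2$. By Lemma~\ref{lem:change}, $\|\cV(Z)\|_*\le C\|u\|_*^2$. Finally, \eqref{eq:B}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:exp} give
\[
\|T(g)-T(g')\|_*\le\|\beta^2\|_*^{1/2}\|\cV(Z)\|_*^{1/2}\le C\|u\|_* .\qedhere
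\]
\end{proof}

\paragraph{Dyadic blocks.}
Choose $J\ge0$ with $2^{J+1}-1\le k<2^{J+2}-1$, and put $t_p=2^{J-p}$ for $0\le p\le J+1$. Split $[0,k)$ into consecutive intervals $\cI_p=[a_p,a_{p+1})$, $0\le p\le J$, with $|\cI_p|=t_p$ for $p\ge1$. Then $t_0\le|\cI_0|\le3t_0$ and $t_0\le k\le4t_0$. Define
\[
[u]^2=\sum_{p=0}^J\frac{\|U_{\cI_p}u\|^2}{t_p},\qquad\Lambda=\cF_k(X^0)>0,\qquad\Lambda_g=\Lambda+[g]^2 .
\]
The functional $[\cdot]$ is a norm, and it is monotone in $|u|$.

\begin{lemma}\label{lem:energy}
For every source $g$, the trajectory $Y=S(g)$ satisfies
\begin{align}
\cE_1(Y^k)&\le C\Lambda_g,\label{eq:Ea}\\
\sum_{p=0}^J\frac{\|\sigma_{|\cI_p|,r}(Y^{a_p})\|^2}{t_p}&\le Cr^2\Lambda_g\qquad\text{for every }r>0,\label{eq:Eb}\\
[\cV(Y)]^2&\le C(1+\|g\|_*)^2\Lambda_g .\label{eq:Ec}
\end{align}
\end{lemma}

\begin{proof}
Write
\[
f_p=Y^{a_p},\quad s_p=\eta t_p,\quad\varepsilon_p=\cF_{s_p}(f_p),\quad d_p=\|f_p-R_{s_p}f_p\|,\quad v_p=\|U_{\cI_p}g\| ,
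\]
where $R_s$ is the resolvent. In this proof the value of a function $f$ at node $i$ is written $f(i)$.

(1) \textit{The energy.} Start from $f_p$ and run the layers of $\cI_p$ with zero source. By \eqref{eq:free} the result has Dirichlet energy at most $\varepsilon_p$, and by \eqref{eq:stable} it is within $v_p$ of $f_{p+1}$ in $L^2$. So Theorem~\ref{thm:res}(a) gives $\cF_{s_{p+1}/2}(f_{p+1})\le\varepsilon_p+2v_p^2/s_{p+1}$. Since
\[
\frac{\lambda}{1+s\lambda/2}-\frac{\lambda}{1+s\lambda}\ge\frac1{2s}\Big(\frac{s\lambda}{1+s\lambda}\Big)^2,
\]
we deduce that
\[
\varepsilon_{p+1}+\frac{d_{p+1}^2}{2s_{p+1}}\le\varepsilon_p+\frac{2v_p^2}{s_{p+1}}\qquad(0\le p\le J).
\]
Also $d_0^2/s_0\le\varepsilon_0\le(k/s_0)\Lambda\le4\Lambda/\eta$. Summing over $p$,
\begin{equation}\label{eq:d}
\varepsilon_{J+1}+\sum_{p=0}^{J}\frac{d_p^2}{t_p}\le C\Lambda_g .
\end{equation}
As $s_{J+1}\le\frac12$ and $\lambda_N\le2$, we have $\cE_1(Y^k)\le2\varepsilon_{J+1}$. This proves \eqref{eq:Ea}.

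(2) \textit{Each block is close to a nodewise map.} Let $\Phi_p$ be the composition of the maps $\phi_l$ with $l\in\cI_p$, and let $w_p=f_{p+1}-\Phi_p(f_p)$. We claim that
\begin{equation}\label{eq:w}
\sum_{p=0}^J\frac{\|w_p\|^2}{t_p}\le C\Lambda_g .
\end{equation}
Let $Z$ be the trajectory on $\cI_p$ with zero source and $Z^{a_p}=R_{s_p}f_p$. Then $\cE_1(Z^{a_p})\le\varepsilon_p$ by Theorem~\ref{thm:res}(a), and $\|Z^{a_{p+1}}-f_{p+1}\|\le d_p+v_p$ by \eqref{eq:stable}. Using parts (b) and (c) of Theorem~\ref{thm:res}, and then part (a),
\[
\eta\sum_{l\in\cI_p}\|LZ^l\|^2\le\varepsilon_p-\cE_1(Z^{a_{p+1}})\le\varepsilon_p-\varepsilon_{p+1}+\frac{(d_p+v_p)^2}{s_{p+1}} .
\]
By \eqref{eq:d}, the right-hand sides sum over $p$ to at most $C\Lambda_g$. Since $Z^{l+1}=\phi_l(Z^l-LZ^l)$, we have $\|Z^{a_{p+1}}-\Phi_p(Z^{a_p})\|\le\sum_{l\in\cI_p}\|LZ^l\|$. Therefore
\[
\|w_p\|\le2d_p+v_p+\Big(3t_p\sum_{l\in\cI_p}\|LZ^l\|^2\Big)^{1/2},
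\]
and \eqref{eq:w} follows.

(3) \textit{A second monotonicity formula.} Fix $r>0$ and put
\[
\psi(z)=|z|^2-r^2\big(1-e^{-|z|^2/r^2}\big),\qquad q_t(f)=\sum_{i,j}\mu_iP^t(i,j)\,\psi(f(i)-f(j)).
\]
The function $\psi$ is a convex nondecreasing function of $|z|^2$, and $0\le\psi(z)\le|z|^2$. Hence $q_t$ is nonnegative and convex, and it does not increase under $1$-Lipschitz nodewise maps.

We use the Gaussian embedding of \citet{schoenberg}. Let $\xi\sim N(0,2I_d)$ and
\[
\Gamma(z)=r\big(\cos(\xi\cdot z/r),\ \sin(\xi\cdot z/r)\big),
\]
regarded as an element of the Hilbert space of square-integrable random vectors in $\R^2$. The inner product of $\Gamma(z)$ and $\Gamma(z')$ is $r^2e^{-|z-z'|^2/r^2}$. The derivative of $\Gamma$ in a direction $w$ has norm $\sqrt2|w|$. Writing $\Gamma f$ for $\Gamma\circ f$, we get from \eqref{eq:pairs}
\begin{equation}\label{eq:q}
q_t(f)=2\langle f,(I-P^t)f\rangle-\langle\Gamma f,(I-P^t)\Gamma f\rangle .
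\end{equation}

Fix $1\le p\le J$, let $t=t_p$, and put $x_p=\|(I-P^t)f_p\|$ and $y_p=\|(I-P^t)\Gamma f_p\|$. The identity $I-P^{2t}=2(I-P^t)-(I-P^t)^2$ gives
\[
q_{2t}(f_p)=2q_t(f_p)-2x_p^2+y_p^2 .
\]
By \eqref{eq:q} and $I-P^{2t}=(I+P^t)(I-P^t)$, the derivative of $q_{2t}$ at $f_p$ in a direction $w$ has absolute value at most $(8x_p+4\sqrt2y_p)\|w\|$. By convexity,
\begin{align*}
q_{2t}(f_{p-1})&\ge q_{2t}(\Phi_{p-1}(f_{p-1}))=q_{2t}(f_p-w_{p-1})\\
&\ge2q_t(f_p)-2x_p^2+y_p^2-(8x_p+4\sqrt2y_p)\|w_{p-1}\|\\
&\ge2q_t(f_p)+\tfrac12y_p^2-6x_p^2-20\|w_{p-1}\|^2 .
\end{align*}
Divide by $2t=t_{p-1}$ and sum over $p$. The terms $q_{t_p}(f_p)/t_p$ telescope, so
\begin{equation}\label{eq:y}
\sum_{p=1}^J\frac{y_p^2}{4t_p}\le\frac{q_{t_0}(f_0)}{t_0}+\sum_{p=1}^J\frac{3x_p^2+10\|w_{p-1}\|^2}{t_p}.
\end{equation}
For $\lambda\in[0,2]$ and integers $1\le j\le3t_p$ we have
\[
0\le1-(1-\lambda)^j\le3\min\{1,t_p\lambda\}\le\frac6\eta\cdot\frac{s_p\lambda}{1+s_p\lambda}.
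\]
Hence $x_p\le6d_p/\eta$ and, by \eqref{eq:pairs},
\begin{equation}\label{eq:first}
q_j(f_0)\le\|\sigma_j(f_0)\|_1\le12\,t_0\varepsilon_0\qquad(1\le j\le3t_0).
\end{equation}
With \eqref{eq:d} and \eqref{eq:w}, this bounds the right-hand side of \eqref{eq:y} by $C\Lambda_g$.

Since $1-e^{-x}\ge\frac12\min\{x,1\}$ for $x\ge0$, we have
\[
\tfrac12\sigma_{t,r}(f)(i)\le\sum_jP^t(i,j)\,r^2\big(1-e^{-|f(i)-f(j)|^2/r^2}\big).
\]
The right-hand side is the inner product of $((I-P^t)\Gamma f)(i)$ with $\Gamma(f(i))$, which has norm $r$. Thus $\|\sigma_{t_p,r}(f_p)\|\le2ry_p$ for $p\ge1$. For $p=0$, \eqref{eq:first} gives $\|\sigma_{|\cI_0|,r}(f_0)\|^2\le r^2\|\sigma_{|\cI_0|}(f_0)\|_1\le12r^2t_0\varepsilon_0$. This proves \eqref{eq:Eb}.

(4) \textit{The local variance.} Let $M=1+\|g\|_*$. By \eqref{eq:normal} we have $|Y^l|\le M$, and also $|g_l|\le M$. Fix $p$ and a node $i$. Let $c_{a_p}=f_p(i)$ and $c_{l+1}=\phi_l(c_l)$, so that $|c_l|\le M$. Then
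\[
|Y^{l+1}-c_{l+1}|^2\le|PY^l-c_l+g_l|^2\le P|Y^l-c_l|^2-\cV(Y^l)+5M|g_l| .
\]
Iterate over $\cI_p$ and evaluate at $i$. As $i$ is arbitrary, we obtain
\[
U_{\cI_p}\cV(Y)\le\sigma_{|\cI_p|}(f_p)+5M\,U_{\cI_p}g .
\]
Here $\sigma_{|\cI_p|}(f_p)=\sigma_{|\cI_p|,2M}(f_p)$, so \eqref{eq:Ec} follows from \eqref{eq:Eb} with $r=2M$.
\end{proof}

For $g=g^\circ$, \eqref{eq:true} and \eqref{eq:Ec} only give $[g^\circ]^2\le C(\Lambda+[g^\circ]^2)$, which is useless when $C\ge1$. The next lemma overcomes this. Its proof applies the method of continuity \citep[Section~5.2]{gt}, in a form for Lipschitz maps, to all networks at once.

\begin{lemma}\label{lem:approx}
For every $\delta>0$ there is $C_\delta$, depending only on $K$, $\eta$ and $\delta$, such that some source $g$ satisfies $\|g-g^\circ\|_*\le\delta$ and $[g]^2\le C_\delta\Lambda$.
\end{lemma}

\begin{proof}
Keep $K$ and $\eta$ fixed. An \emph{instance} $\iota$ consists of a weighted graph, a width $d$, a depth $k$, a nonconstant input $X^0$, and maps $\phi_l$ and matrices $Q_l$ for which \eqref{eq:eta}, \eqref{eq:normal} and \eqref{eq:H} hold. Each instance has its own $S$, $T$, $g^\circ$, $\Lambda$ and norms.

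Let $\mathfrak B$ be the space of families $g=(g^\iota)$, with one source for each instance, such that $\sup_\iota\|g^\iota\|_*<\infty$. With this supremum as its norm, $\mathfrak B$ is a Banach space. Let
\[
\mathfrak B_0=\Big\{g\in\mathfrak B:\ \sup_\iota\,[g^\iota]^2/\Lambda^\iota<\infty\Big\}.
\]
This is a linear subspace, and we denote its closure by $\mathfrak C$. The family $g^\circ$ lies in $\mathfrak B$ by Lemma~\ref{lem:exp}. It suffices to show that $g^\circ\in\mathfrak C$.

Let $T$ and $F_\tau$ act on each instance separately. By Lemma~\ref{lem:apriori} with $\tau=0$ and the identity $T(g^\circ)=g^\circ$, the map $T$ sends $\mathfrak B$ to itself and is $C_1$-Lipschitz.

We claim that $T(\mathfrak C)\subset\mathfrak C$. By continuity it is enough to consider $g\in\mathfrak B_0$. Let $Y=S(g)$ and $\epsilon>0$. In each instance, let $g'_l(i)=T(g)_l(i)$ if $\epsilon\beta_l(i)<\cV(Y^l)(i)^{1/2}$, and let $g'_l(i)=0$ otherwise. By \eqref{eq:B},
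\[
|g'_l|\le\min\{|T(g)_l|,\ \cV(Y^l)/\epsilon\},\qquad|T(g)_l-g'_l|\le\epsilon\beta_l^2 .
\]
The first bound and \eqref{eq:Ec} show that $g'\in\mathfrak B_0$. The second bound and Lemma~\ref{lem:exp} show that $g'$ is within $C\epsilon$ of $T(g)$ in $\mathfrak B$. Since $\epsilon$ is arbitrary, the claim follows.

Consequently each $F_\tau$ maps $\mathfrak C$ into itself. It is also injective on $\mathfrak B$: if $F_\tau(g)=F_\tau(g')$, then $T(g)=T(g')$ by Lemma~\ref{lem:apriori}, and so $g=g'$. Suppose that $F_\tau(\mathfrak C)=\mathfrak C$ for some $\tau\in[0,1]$. By Lemma~\ref{lem:apriori}, the map $T\circ F_\tau^{-1}:\mathfrak C\to\mathfrak C$ is $C_1$-Lipschitz, and on $\mathfrak C$ we have
\[
F_{\tau'}=\big(\mathrm{id}-(\tau'-\tau)\,T\circ F_\tau^{-1}\big)\circ F_\tau .
\]
The contraction mapping theorem shows that $F_{\tau'}(\mathfrak C)=\mathfrak C$ whenever $|\tau'-\tau|\le1/(2C_1)$. Starting from $F_0=\mathrm{id}$, we reach $F_1(\mathfrak C)=\mathfrak C$ in finitely many steps. So $F_1(g)=0$ for some $g\in\mathfrak C$. Since $F_1(g^\circ)=0$ and $F_1$ is injective on $\mathfrak B$, we conclude that $g^\circ=g\in\mathfrak C$.
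\end{proof}

We can now finish the proof of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0<\delta\le1$, take $g$ from Lemma~\ref{lem:approx}, and let $Y=S(g)$. By \eqref{eq:stable} we have $|X^l-Y^l|\le\delta$, and hence $|Y^l|\le2$. If $|X^l_i-X^l_j|>4\delta$, then $|X^l_i-X^l_j|\le2|Y^l_i-Y^l_j|$. Therefore, for all $t$ and $l\le k$,
\[
\sigma_t(X^l)\le\sigma_{t,4\delta}(X^l)+4\,\sigma_{t,4}(Y^l).
\]
Apply Lemma~\ref{lem:exp}, and then apply \eqref{eq:Eb} to $X=S(g^\circ)$ with $r=4\delta$ and to $Y$ with $r=4$. This gives
\[
[g^\circ]^2\le C\sum_{p=0}^J\frac{\|\sigma_{|\cI_p|}(X^{a_p})\|^2}{t_p}\le C_2\delta^2\big(\Lambda+[g^\circ]^2\big)+C_2(1+C_\delta)\Lambda,
\]
where $C_2$ does not depend on $\delta$. Fix $\delta$ so that $C_2\delta^2\le\frac12$. As $[g^\circ]$ is finite, we get $[g^\circ]^2\le C\Lambda$. By \eqref{eq:Ea}, $\cE_1(X^k)\le C\Lambda=C\cF_k(X^0)$. The second inequality of the theorem is Theorem~\ref{thm:res}(a).
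\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

We keep the normalization above and again use only \eqref{eq:eta}, \eqref{eq:normal} and \eqref{eq:H}. Put $\alpha_l=\cE_0(X^l)^{1/2}\le1$.

(1) \textit{A rough rate.} Integrate the inequality of Lemma~\ref{lem:exp}, with $c_a$ equal to the mean of $X^a$. Since $\|\cV(f)\|_1=\|f\|^2-\|Pf\|^2\ge(1-\rho)\cE_0(f)$, we get
\[
\alpha_b^2+(1-\rho)\sum_{l=a}^{b-1}\alpha_l^2\le C\alpha_a^2\qquad(a\le b).
\]
In particular $\alpha_b\le C\alpha_l$ for $l\le b$, and therefore $(1-\rho)(b-a)\alpha_b^2\le C\alpha_a^2$. So $\alpha_l$ is at least halved over any $\lceil4C/(1-\rho)\rceil$ layers, and
\begin{equation}\label{eq:rough}
\alpha_l\le Ce^{-c(1-\rho)l}.
\end{equation}

(2) \textit{An $L^4$ estimate.} Let $\Pi f=\bar f$. Let $j$ be the least positive even integer with $\theta:=\rho^j\le\frac1{16}$, so that $\theta\ge\eta^2/16$. On mean-zero functions the spectrum of $P^j$ lies in $[0,\theta]$. Hence, for each integer $b\ge0$, the operator $(P^j-\frac\theta2I)^b(I-\Pi)$ has norm at most $(\theta/2)^b$ on $L^2$ and at most $2(1+\theta/2)^b$ on $L^\infty$, for complex scalar functions. By the Riesz--Thorin theorem \citep{bl}, its norm on $L^4$ is at most the geometric mean of these two bounds. The binomial formula then gives, for each integer $\nu\ge1$,
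\[
\|P^{j\nu}(I-\Pi)\|_{L^4\to L^4}\le\sqrt2\Big(\frac\theta2+\sqrt{\frac\theta2\Big(1+\frac\theta2\Big)}\Big)^\nu\le\sqrt2\,(0.9\sqrt\theta)^\nu .
\]
With $t=j\nu$ and $\Theta=\rho^t=\theta^\nu$, we obtain
\begin{equation}\label{eq:L4}
\|P^tu\|_4^2\le2\|u\|_1^2+4(0.81)^\nu\,\Theta\|u\|_4^2 .
\end{equation}

(3) \textit{The exact rate.} For $p\ge0$ let $u_p=|X^{pt}-\Pi X^{pt}|^2$ and $z_p=\|u_p\|_4^2$. Then $u_p\le1$ and $\|u_p\|_1=\alpha_{pt}^2$. Since $\|f-\bar f\|_8\le2\|f-v\|_8$ for every constant vector $v$, Lemma~\ref{lem:exp} gives $z_{p+1}\le C\|P^tu_p\|_4^2$, with $C$ independent of $\nu$. By \eqref{eq:L4} we can fix $\nu$, depending only on $K$ and $\eta$, so that
\begin{equation}\label{eq:z}
z_{p+1}\le\tfrac12\Theta z_p+C\alpha_{pt}^4 .
\end{equation}
With this choice $\Theta\ge(\eta^2/16)^\nu\ge c$.

Next compare $X$ on $[pt,(p+1)t)$ with the trajectory that starts from $X^{pt}$ and has zero source. By Theorem~\ref{thm:res}(b), each layer of the latter multiplies $\cE_0^{1/2}$ by at most $\rho$. By \eqref{eq:stable}, \eqref{eq:true} and Lemma~\ref{lem:exp}, the two endpoints differ pointwise by at most $CP^tu_p$. H\"older's inequality $\|u\|_2\le\|u\|_1^{1/3}\|u\|_4^{2/3}$ gives
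\begin{equation}\label{eq:alpha}
\alpha_{(p+1)t}\le\Theta\alpha_{pt}+C\|u_p\|_2\le\Theta\alpha_{pt}+C\alpha_{pt}^{2/3}z_p^{1/3}.
\end{equation}

Let $x_p=\max_{0\le i\le p}\Theta^{-i}\alpha_{it}$ and $y_p=\Theta^{-p}z_p$. Since $u_0\le1$, we have $y_0\le x_0$. Since $t(1-\rho)\ge1-\Theta\ge\frac{15}{16}$, \eqref{eq:rough} gives $\alpha_{pt}^3\le C\zeta^p$ for some $\zeta\in(\frac12,1)$ that depends only on $K$ and $\eta$. So \eqref{eq:z} yields $y_{p+1}\le\frac12y_p+C\zeta^px_p$. As $x_p$ is nondecreasing, it follows that $y_p\le C\zeta^px_p$. Substituting in \eqref{eq:alpha},
\[
x_{p+1}\le(1+C\zeta^{p/3})\,x_p .
\]
The infinite product of these factors converges, so $x_p\le C\alpha_0$. For $p=\lfloor k/t\rfloor$ we conclude that $\alpha_k\le C\alpha_{pt}\le C\Theta^p\alpha_0\le C\rho^k\alpha_0$. This is \eqref{eq:gap0}.

(4) \textit{The derivative energies.} Since $\cE_m\le2^{m-1}\cE_1$, it suffices to prove \eqref{eq:gapm} for $m=1$. Let $k_0=\lceil1/(1-\rho)\rceil$. From $\log(1/\rho)\le(1-\rho)/\eta$ we get $\rho^{k_0}\ge e^{-2/\eta}$. So for $k\le k_0$ the claim follows from Theorem~\ref{thm:main}. For $k>k_0$, apply that theorem to the last $k_0$ layers, which satisfy the same hypotheses, and then use \eqref{eq:gap0}:
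\[
\cE_1(X^k)\le\frac C{k_0}\cE_0(X^{k-k_0})\le C\rho^{2k}(1-\rho)\cE_0(X^0).
\]
Finally $(1-\rho)\cE_0(X^0)\le\lambda_1\cE_0(X^0)\le\cE_1(X^0)$. \qed

\subsection{Proof of Theorem~\ref{thm:flow}}

(a) Normalize as before. The diameter is still nonincreasing, so \eqref{eq:normal} holds and $P,Q_l$ satisfy \eqref{eq:H}. Let
\[
\widehat P=(1-h)I+hP,\qquad\widehat Q_l=(1-h)I+hQ_l .
\]
Then $\widehat P$ is the random walk of the graph $(V,E,h\omega,\mu)$. Its Laplacian is $hL$, which satisfies \eqref{eq:eta} with $\eta=\frac12$. The matrices $\widehat Q_l$ and $\widehat P$ have the same support, and $\widehat Q_l\ge\widehat P/K$. Since $\widehat P\ge hP$,
\[
\sum_j\frac{(\widehat Q_l(i,j)-\widehat P(i,j))^2}{\widehat P(i,j)}\le h\beta_l(i)^2\le Kh\,\cV_P(X^l)(i)\le K\cV_{\widehat P}(X^l)(i).
\]
Thus $\widehat P,\widehat Q_l$ satisfy \eqref{eq:H} with the same $K$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:gap} therefore apply on the new graph, with constants that depend only on $\kappa$. The Dirichlet energy of the new graph is $h\cE_1$, and its variance is $\cE_0$. This gives (a).

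(b) Fix $t>0$, and take $k$ so large that $h=t/k\le\frac14$. The Euler scheme with step $h$ and $X^0=f_0$ is a network as in (a), with $\phi_l=\mathrm{id}$. Its values stay in $\Omega$, so its gain is at most $\kappa$. The eigenvalues of $hL$ are at most $\frac12$, so we may take $\rho=1-h\lambda_1\ge\frac12$ in \eqref{eq:gapm}. Dividing by $h$,
\[
\cE_1(X^k)\le C\Big(1-\frac{\lambda_1t}k\Big)^{2k}\min\Big\{\cE_1(f_0),\ \Big(\lambda_1+\frac1t\Big)\cE_0(f_0)\Big\}.
\]
The vector field is locally Lipschitz and the iterates stay in a fixed compact set. Hence $X^k\to f_t$ as $k\to\infty$, and (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

For (a) and (b), let $0<\lambda\le\frac14$. Take the path on the nodes $1,2,3$ with unit edge weights and $\mu=(1/\lambda,4,1/\lambda)$. The eigenvalues of $L$ are $0$, $\lambda$ and $\lambda+\frac12$. The input $X^0=(-1,0,1)$ is an eigenfunction for $\lambda$, with $\cE_0(X^0)=2/\lambda$ and $\cE_1(X^0)=2$.

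The top eigenspace consists of the mean-zero functions with $f_1=f_3$. The component of an arbitrary $f$ in this space has Dirichlet energy $2b(f)^2$, where $b(f)=f_2-(f_1+f_3)/2$. Therefore
\begin{equation}\label{eq:kink}
\cE_m(f)\ge2^{2-m}b(f)^2\qquad(m\ge1).
\end{equation}

(a) Let $\lambda=\max\{1-\rho,\frac1{4k}\}$. Then $(1-\lambda)^{2k}\ge\frac12\rho^{2k}$ and $1-\rho+\frac1k\le5\lambda$. Take all scores equal to zero, $\phi_{k-1}=\mathrm{ReLU}$, and $\phi_l=\mathrm{id}$ otherwise. Then $X^k=(0,0,(1-\lambda)^k)$, and \eqref{eq:kink} gives $\cE_m(X^k)\ge2^{-m-1}\rho^{2k}$. The maximum in the statement is at most $10$, which proves (a).

(b) Let all $\phi_l=\mathrm{id}$, and let all scores vanish except $e^{k-1}_{2j}=\frac\kappa2X^{k-1}_j$. The gain is at most $\kappa$. With $a=(1-\lambda)^{k-1}$ we have $X^{k-1}=(-a,0,a)$. Since $P(2,\cdot)=(\frac14,\frac12,\frac14)$,
\[
X^k=\big(-(1-\lambda)a,\ a\tanh(\kappa a/4),\ (1-\lambda)a\big).
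\]
For $\lambda=\frac1{4k}$ we have $a\ge\frac34$ and $\cE_0(X^0)=8k$, so \eqref{eq:kink} gives the first claim. For the second, take $k=1$. Then
\[
\cE_1(X^1)/\cE_1(X^0)=(1-\lambda)^2+\tanh^2(\kappa/4),
\]
which exceeds $1$ when $\lambda$ is small.

(c) Take the complete binary tree of depth $k+1$, with $\omega_{ij}=1$ and $\mu_i=D_i+1$. Here $P(i,i)\ge\frac14$, so $\lambda_N\le\frac32$. In every layer, let each non-root node give its parent the score $\log9$, and let all other scores vanish. A node at depth $1,\dots,k$ then gives its parent the attention weight $\frac9{12}=\frac34$. Let $X^0$ be the indicator of the root, so that $\cE_1(X^0)=2$. Then $X^k$ equals $(3/4)^k$ at depth $k$ and $0$ at depth $k+1$. The $2^{k+1}$ edges between these two levels give $\cE_1(X^k)\ge2(9/8)^k$. \qed

\end{document}
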